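# A Nearly Probe-optimal Constraint Reduction for the HKM and AHO Schur Complements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constraint-reduced interior point methods for semidefinite programming build the Schur complement matrix from a few diagonal blocks of the constraints. We ask how small the retained part can be if it may be any subspace, and whether the answer depends on the search direction. The subspace is explored by *probes*, each of which multiplies the $m$ constraint matrices by one adaptively chosen vector. Let $(X,Z)$ be a positive definite pair of order $n$, and let $\kappa$ be the ratio of the extreme eigenvalues of $XZ$. We give a randomized algorithm that approximates the AHO Schur complement to accuracy $\epsilon$, in the norm defined by the HKM Schur complement, from $O(\epsilon^{-1}\sqrt{\kappa m}\log^4 n)$ probes. It needs no block structure, and the conditioning of $Z$ does not enter. For $n\ge12\sqrt m$ and small $\epsilon$, we prove that $\Omega(\min(n,\sqrt{\kappa m}/\epsilon))$ probes are necessary in the worst case, even to solve one linear system. In the same range, the corresponding number for HKM is $\min(n,\sqrt m/\epsilon)$ up to logarithmic factors.

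**Keywords:** Semidefinite programming, Constraint reduction, AHO direction, Matrix-vector complexity.

**AMS Classification:** 90C22, 90C51, 68W20

## 1 Introduction

An interior point method (IPM) for semidefinite programming (SDP) with $m$ dense constraint matrices of order $n$ conventionally spends $O(mn^3+m^2n^2)$ operations on each Schur complement matrix. Constraint reduction lowers this cost by using only a part of the constraints. In this work, we determine how large that part has to be for the HKM direction [1] and the AHO direction [2].

Constraint reduction was first developed for linear programming; see Tits et al. [3]. Park and O'Leary [4] carried it over to block-diagonal SDP with the HKM direction. Park [5] then treated the AHO direction, where every discarded block also saves Lyapunov equations. With reweighting, $O(m/\epsilon^2)$ blocks always approximate the HKM matrix to accuracy $\epsilon$, by de Carli Silva et al. [6]. None of these results reduces a single large block. On the other hand, Pataki [7] showed that a solvable SDP has a solution of rank at most $\sqrt{2m}$, and Zhang and Lavaei [8] exploited low-rank solutions for preconditioning. This suggests retaining a subspace instead of a set of blocks.

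Square-root savings of this kind are known in randomized linear algebra. Meyer et al. [9] estimate a trace from $O(1/\epsilon)$ products by treating a dominant subspace exactly and sampling the rest. Amsel et al. [10] approximate a matrix within an $m$-dimensional linear family from about $\sqrt m$ products. Closest to our work, Song and Zhang [11, Sect. 10] sketch a Hessian for SDP by a Gram estimator whose rank and probe widths can be as small as about $\sqrt m$. The HKM matrix is a Gram matrix, so we do not claim the square-root rate for it as new. We prove the version that we need as a subroutine.

The AHO matrix is not a Gram matrix. It is nonsymmetric, and it contains the inverse of a Lyapunov operator whose condition number typically diverges along the central path. We obtain two results on it.

First, we approximate it from about $\sqrt{\kappa m}/\epsilon$ probes at every positive definite pair (Theorem 4.2). This is the square root of the count $\kappa m/\epsilon^2$ that standard importance sampling of columns gives. The new step is a second reduction, applied to the inverse Lyapunov operator itself and guided by the constraint data.

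Second, for $n\ge12\sqrt m$ and small $\epsilon$, we prove lower bounds for both directions that match up to logarithmic factors (Theorem 5.1). Thus the two directions can be reduced equally far near the central path, where $\kappa=O(1)$. Away from the path, AHO needs about $\sqrt\kappa$ times as many probes in the worst case, until the trivial bound $n$ is reached.

Our results concern one iterate in exact arithmetic. The lower bounds count probes and not operations, and we make no claim on the total running time of SDP solvers, for which see [12].

Sect. 2 defines the model and rewrites the AHO matrix as an entrywise multiplier. Sect. 3 states the algorithm. We prove the upper bounds in Sect. 4 and the lower bounds in Sect. 5, and Sect. 6 lists remaining questions.

| Symbol | Meaning |
|---|---|
| $\mathcal S^n$ | Symmetric matrices of order $n$ |
| $A\bullet B$, $A\circ B$, $A\otimes B$ | Trace inner product, entrywise product, Kronecker product |
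| $\operatorname{symm}(A)$ | $(A+A^T)/2$ |
| $\Vert A\Vert$, $\Vert A\Vert_F$ | Spectral and Frobenius norms |
| $A^*$, $A^+$ | Conjugate transpose, pseudoinverse |
| $\kappa$ | $\lambda_{\max}(XZ)/\lambda_{\min}(XZ)$ |
| $\ell$ | $\lceil\log_2 2n\rceil$ |
| w.h.p. | With probability at least $1-\delta$ for any fixed $\delta>0$; constants may depend on $\delta$ only |

Table 1: Notation.

## 2 Constraint-reduced Schur Complements

We consider the problem of minimizing $C\bullet X$ subject to $A_i\bullet X=b_i$ for $i=1,\dots,m$ and $X\succeq0$, with dual slack $Z$. The matrices $A_i\in\mathcal S^n$ are linearly independent. At $X,Z\succ0$, with residuals $r_p,R_d,R_c$, the Monteiro–Zhang direction with nonsingular scaling $P$ solves

$$A_i\bullet\Delta X=r_{pi},\qquad \sum_i\Delta y_iA_i+\Delta Z=R_d,\tag{1}$$

$$\operatorname{symm}\big(P(X\Delta Z+\Delta XZ)P^{-1}\big)=\operatorname{symm}(PR_cP^{-1}).\tag{2}$$

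Eliminating $\Delta X$ and $\Delta Z$ leaves a system $M\Delta y=f$. For HKM ($P=Z^{1/2}$) and AHO ($P=I$), the Schur complements are

$$M^{\rm H}_{ij}=A_i\bullet(XA_jZ^{-1}),\qquad M^{\rm A}_{ij}=A_i\bullet H_j,\quad\text{where }H_jZ+ZH_j=XA_j+A_jX.$$

Since $M^{\rm H}\succ0$ while $M^{\rm A}$ can be singular, we measure errors by

$$\|y\|_{\rm H}=(y^TM^{\rm H}y)^{1/2},\qquad\|E\|_{\rm H}=\|(M^{\rm H})^{-1/2}E(M^{\rm H})^{-1/2}\|.$$

We call $\widehat M$ an *$\epsilon$-approximation* of $M$ if $\|\widehat M-M\|_{\rm H}\le\epsilon$.

**Definition 1** (Probe). *An algorithm knows $X$ and $Z$, and sees the constraints only through probes. A probe chooses $v\in\mathbb R^n$, possibly at random and depending on earlier answers, and receives $A_1v,\dots,A_mv$.*

Retaining diagonal blocks of total order $p$ amounts to $p$ probes with coordinate vectors. Both Schur complements are linear in $X$, and the reductions in [4, 5] replace $X$ by a matrix $\widehat X$ whose inactive blocks are zero. No reduction of this form reaches $\sqrt m$ in general, even after reweighting and a change of basis.

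**Lemma 2.1** (Reducing $X$ alone). *For $n=m\ge2$ and $X=Z=I$, there are constraints with the following property. If replacing $X$ by $\widehat X\succeq0$ gives a $\frac13$-approximation of $M^{\rm H}=M^{\rm A}$, then $\operatorname{rank}\widehat X\ge(m-1)/4$.*

*Proof.* Let $A_i=(e_ie_m^T+e_me_i^T)/\sqrt2$ for $i<m$, and $A_m=(I-e_me_m^T)/\sqrt{m-1}$. Then $M^{\rm H}=I$, and $\widehat M_{ij}=\operatorname{tr}(A_i\widehat XA_j)$ for both directions. Let $X'$ be the leading block of $\widehat X$ of order $m-1$. The leading block of $\widehat M$ dominates $X'/2$, so $\|X'\|\le8/3$. Also, $\operatorname{tr}X'=(m-1)\widehat M_{mm}\ge2(m-1)/3$. The rank is at least $\operatorname{tr}X'/\|X'\|$. □

To rewrite the AHO matrix, let $Z=O\operatorname{Diag}(z)O^T$ with $O$ orthogonal, and let $L=O\operatorname{Diag}(z)^{-1/2}$. We define

$$\bar X=L^{-1}XL^{-T},\qquad B_i=L^TA_iL,\qquad D_i=\bar XB_i,\qquad\Phi_{ab}=\frac{2z_b}{z_a+z_b}.\tag{3}$$

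The matrix $\bar X$ has the same eigenvalues as $XZ$. For any family $B=(B_1,\dots,B_m)$, we write $B(y)=\sum_iy_iB_i$.

**Lemma 2.2** (Multiplier form). *With the notation (3),*

$$M^{\rm H}_{ij}=B_i\bullet D_j,\qquad M^{\rm A}_{ij}=B_i\bullet(\Phi\circ D_j),\tag{4}$$

$$\|B(y)\|_F\|D(y')\|_F\le\sqrt\kappa\,\|y\|_{\rm H}\|y'\|_{\rm H}.\tag{5}$$

*If $\|\bar X-\tau I\|\le\beta\tau$ with $\beta<1$, then $\|M^{\rm A}-M^{\rm H}\|_{\rm H}\le\beta/(1-\beta)$.*

*Proof.* We may assume $O=I$. The Lyapunov equation and the symmetry of $A_i$ give

$$M^{\rm A}_{ij}=\sum_{a,b}\frac{2(A_i)_{ab}(XA_j)_{ab}}{z_a+z_b}.$$

Now (4) follows from $(A_i)_{ab}=\sqrt{z_az_b}\,(B_i)_{ab}$ and $(XA_j)_{ab}=\sqrt{z_b/z_a}\,(D_j)_{ab}$. Inequality (5) follows from $\|y\|_{\rm H}=\|\bar X^{1/2}B(y)\|_F$.

The matrix $\Psi$ with entries $\Phi_{ab}-1\in(-1,1)$ is skew-symmetric, so $B_i\bullet(\Psi\circ B_j)=0$. Hence

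$$(M^{\rm A}-M^{\rm H})_{ij}=B_i\bullet\big(\Psi\circ((\bar X-\tau I)B_j)\big).$$

The last claim follows because $(1-\beta)\tau\|B(y)\|_F^2\le\|y\|_{\rm H}^2$. □

The next lemma removes the conditioning of $Z$ from the problem. Logarithmic bounds for this multiplier are classical, and we include a constructive proof.

**Lemma 2.3** (Similar to Mathias [13]). *For every $z>0$, there are vectors $u_a,v_b\in\mathbb R^d$, with $n\le d\le3n\ell$, such that $\Phi_{ab}=u_a^Tv_b$ and $\|u_a\|^2,\|v_b\|^2\le3\ell$.*

*Proof.* Sort $z$ increasingly and bisect the index set recursively. Suppose that an interval $I$ is split into a lower half $I^-$ and an upper half $I^+$, and choose $z_*$ between their values. We have

$$\frac{2\sqrt{z_az_b}}{z_a+z_b}=\int_0^\infty\sqrt{2z_a}\,e^{-sz_a}\,\sqrt{2z_b}\,e^{-sz_b}\,ds,$$

so these numbers, for $a,b\in I$, are the inner products of unit vectors $\omega_a\in\mathbb R^{|I|}$. For $a\in I^+$ and $b\in I^-$,

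$$\Phi_{ab}=\big(\sqrt{z_*/z_a}\,\omega_a\big)^T\big(\sqrt{z_b/z_*}\,\omega_b\big),\qquad\Phi_{ba}=2-\Phi_{ab}.$$

Thus both off-diagonal blocks factor through vectors of squared norm at most 3, using $2|I|+1$ coordinates together. Give separate coordinates to every such block and to every diagonal entry $\Phi_{aa}=1$. There are at most $\ell-1$ levels, and each row and each column meets at most one block per level. □

## 3 Algorithm

We state the algorithm for two arbitrary families $B$ and $D$ of $m$ real $n\times n$ matrices, which may be nonsymmetric and linearly dependent. A probe of $B$ returns either all $B_iv$ or all $B_i^Tv$. For the families in (3), this costs one probe of the constraints. We define

$$Y_a=[B_1e_a,\dots,B_me_a],\qquad Y(g)=\sum_ag_aY_a=[B_1g,\dots,B_mg],\qquad G[S]=\sum_aY_a^TSY_a.$$

Then $G[S]_{ij}=\operatorname{tr}(B_i^TSB_j)$, and $G[I]$ is the Gram matrix of $B$.

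The *leverage matrix* of $B$ is $\Sigma_B=\sum_i\breve B_i\breve B_i^T$, where $(\breve B_i)$ is any orthonormal basis of the span of $B$. Its trace is at most $m$. Its leading eigenvectors take over the role of the active blocks.

Below, $k$ is an integer with $\sqrt m\le k\le n$, and $c$ is a sufficiently large integer constant. All Gaussian vectors are standard and drawn independently.

**Procedure Leverage$(B)$**

1. Repeat $c\ell$ times:

   (a) Draw complex Gaussian vectors $g_1,\dots,g_k$, and stack $Y(g_1),\dots,Y(g_k)$ into $T\in\mathbb C^{nk\times m}$.

   (b) Set $\Theta=\sum_sY(g_s)(T^*T)^+Y(g_s)^*$. Let $Q_0$ project onto its eigenvectors with eigenvalue above $k/2$.

   (c) Set $G_0=T^*T/k+G[Q_0]$.

2. Let $W$ be 6 times the real part of the average of the matrices $G_0^+$.

3. Draw $N=ck\ell^2$ real Gaussian vectors, and return $\frac2N\sum_sY(g_s)WY(g_s)^T$.

**Procedure Gram$(B,D)$**

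1. Set $\widehat\Sigma=\text{Leverage}(B)+\text{Leverage}(D)$. Let $Q$ project onto $k$ leading eigenvectors of $\widehat\Sigma$, and set $Q^\perp=I-Q$. Compute all $QB_i$ and $QD_i$.

2. Draw $N=k\ell^2$ real Gaussian vectors, and return the matrix with entries
$$(QB_i)\bullet(QD_j)+\frac1N\sum_s(Q^\perp B_ig_s)^T(Q^\perp D_jg_s).\tag{6}$$

**Algorithm Schur:Probed**

1. Input: families $B,D$, and a multiplier $UV^T$. Here $U,V\in\mathbb R^{n\times d}$ have rows $u_a^T,v_b^T$ of norm at most 1, and $n\le d\le3n\ell$.

2. **(Active subspace)** Perform Step 1 of Gram$(B,D)$.

3. **(Reduced multiplier)** Let $\Pi$ project onto $k$ leading eigenvectors of $\sum_a\widehat\Sigma_{aa}u_au_a^T$. Let $\xi_1,\dots,\xi_k$ be $\sqrt k$ times a uniformly random orthonormal basis of the range of $\Pi$. Let $\xi_{k+1},\dots,\xi_{2k}$ be real Gaussian vectors multiplied by $I-\Pi$. Set
$$\phi_s=U\xi_s,\qquad\psi_s=V\xi_s,\qquad\widehat\Phi=\frac1k\sum_{s=1}^{2k}\phi_s\psi_s^T.$$

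4. **(Active terms)** Set $\widehat M_1=\text{Gram}(\widehat\Phi\circ(QB),\,D)$ and $\widehat M_2=\text{Gram}(Q^\perp B,\,\widehat\Phi\circ(QD))$.

5. **(Inactive term)** With real Gaussian vectors $g_{st}$, set
$$(\widehat M_3)_{ij}=\frac1{k\ell^2}\sum_{s=1}^{2k}\sum_{t=1}^{\ell^2}\big(\operatorname{Diag}(\phi_s)Q^\perp B_i\,g_{st}\big)^T\big(Q^\perp D_j\operatorname{Diag}(\psi_s)\,g_{st}\big).$$

6. Return $\widehat M_1+\widehat M_2+\widehat M_3$.

A complex vector costs two probes. Since $\operatorname{tr}\Theta\le m$, we have $\operatorname{rank}Q_0\le2m/k\le2k$, so $G[Q_0]$ costs $O(k)$ probes. The families $\widehat\Phi\circ(QB)$ and $\widehat\Phi\circ(QD)$ are known explicitly and cost no further probes. Hence Gram and Schur:Probed each use $O(k\ell^2)$ probes.

We count an eigendecomposition as cubic work and use $m^3\le m^2nk$. The arithmetic cost is then

$$O\big((mn^2+m^2n)k\ell^2+n^3\ell^3\big).\tag{7}$$

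## 4 Upper Bounds

In this section, we bound the error of the algorithm. We begin with two preliminary lemmas on Gaussian quadratic forms, in which $N$ and all dimensions are $O(n^2)$. The first is the iterated Khintchine inequality.

**Lemma 4.1** (Similar to Haagerup and Pisier [14]). *Let $K^s_{ab}$ be matrices of a common size, for $s=1,\dots,N$. Suppose that, for each $s$,*

- *$\sum_{a,b}K^s_{ab}(K^s_{ab})^T$ and $\sum_{a,b}(K^s_{ab})^TK^s_{ab}$ have norm at most $\theta$;*
- *the block matrices $[K^s_{ab}]_{a,b}$ and $[K^s_{ba}]_{a,b}$ have norm at most $\rho$.*

*Then, for independent real Gaussian vectors $g_s$,*

$$\mathbb E\Big\|\sum_{s,a,b}(g_{sa}g_{sb}-\delta_{ab})K^s_{ab}\Big\|=O\big(\ell(\sqrt{N\theta}+\rho)\big).$$

*Proof.* By Jensen's inequality, we may replace $\delta_{ab}$ by $g'_{sa}g'_{sb}$ for an independent copy $g'$. Write $g=(x+x')/\sqrt2$ and $g'=(x-x')/\sqrt2$. Then the expectation is at most $2\,\mathbb E\|\sum x_{sa}x'_{sb}K^s_{ab}\|$, with $x,x'$ independent Gaussian.

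For $d_1\times d_2$ matrices $K_\alpha$ and independent Gaussian scalars $\gamma_\alpha$, [15, Theorem 4.1.1] gives

$$\mathbb E\Big\|\sum\gamma_\alpha K_\alpha\Big\|\le\sqrt{2\log(d_1+d_2)}\,\max\Big(\Big\|\sum K_\alpha K_\alpha^T\Big\|,\Big\|\sum K_\alpha^TK_\alpha\Big\|\Big)^{1/2}.$$

Applying this in $x'$ leaves the norms of the block row and the block column formed from the matrices $\sum_ax_{sa}K^s_{ab}$, indexed by $(s,b)$. Apply it again, in $x$, to each of these two. Two of the four resulting terms are at most $\sqrt{N\theta}$. The other two are the norms of block-diagonal matrices with blocks $[K^s_{ab}]_{a,b}$ and $[K^s_{ba}]_{a,b}$. □

**Lemma 4.2** (Sampling with small leverage). *Suppose that each sequence $(Y^s_a)_a$ and $(Y'^s_a)_a$, for $s=1,\dots,N$, satisfies $\sum_aY_a^TY_a\preceq I$ and $\sum_aY_aY_a^T\preceq\theta I$. Then*

$$\mathbb E\Big\|\sum_s\Big(Y^s(g_s)^TY'^s(g_s)-\sum_a(Y^s_a)^TY'^s_a\Big)\Big\|=O\big(\ell(\sqrt{N\theta}+\theta+1)\big).$$

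*Proof.* We omit $s$ and use Lemma 4.1 with $K_{ab}=Y_a^TY'_b$. We have

$$\sum_{a,b} K_{ab}K_{ab}^T=\sum_aY_a^T\Big(\sum_bY_b'Y_b'^T\Big)Y_a\preceq\theta I,$$

and the same holds for the transposes. The matrix $[K_{ab}]_{a,b}=[Y_1,Y_2,\dots]^T[Y'_1,Y'_2,\dots]$ has norm at most $\theta$. Finally, $[K_{ba}]_{a,b}$ has norm at most 1, because

$$\Big|\sum_{a,b}(Y_bx_a)^T(Y'_ax'_b)\Big|^2\le\sum_{a,b}\|Y_bx_a\|^2\sum_{a,b}\|Y'_ax'_b\|^2\le\sum_a\|x_a\|^2\sum_b\|x'_b\|^2.\qquad\square$$

The leverage matrix depends on the inverse of the Gram matrix, which is unknown and may be badly conditioned. As in Cohen et al. [16], we only seek an overestimate with small trace. We obtain it by Gaussian integration by parts.

**Lemma 4.3** (Leverage overestimate). *W.h.p., the output $\widehat\Sigma_B$ of* Leverage$(B)$ *satisfies*

$$\operatorname{tr}\widehat\Sigma_B=O(m),\qquad\Sigma_B\preceq\widehat\Sigma_B+O(m/k)I,\qquad(\Sigma_B)_{aa}\le(\widehat\Sigma_B)_{aa}\ \text{ for all }a.$$

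*Proof.* Assume first that $B$ is orthonormal, so that $G[I]=I$. Write $T=\sum_{s,a}g_{sa}T_{sa}$ with $T_{sa}=e_s\otimes Y_a$. For $\lambda>0$, let $R=(T^*T+\lambda I)^{-1}$. Then

$$\frac{\partial(RT^*)}{\partial\bar g_{sa}}=RT_{sa}^*(I-TRT^*).$$

Both $RT^*$ and its derivatives are bounded, so we may use the identity $\mathbb E[g\,F]=\mathbb E[\partial F/\partial\bar g]$. We also have $TRT^*\preceq T(T^*T)^+T^*$. The latter matrix is an orthogonal projector whose $k$ diagonal blocks sum to $\Theta$, so $\Theta\preceq kI$. Therefore,

$$\begin{aligned}
m\ge\mathbb E\operatorname{tr}(TRT^*)&=\mathbb E\sum_{s,a}\operatorname{tr}\big(RT_{sa}^*(I-TRT^*)T_{sa}\big)\\
&\ge\mathbb E\operatorname{tr}\big(R\,G[kI-\Theta]\big)\ge\frac k2\,\mathbb E\operatorname{tr}\big(R\,G[I-Q_0]\big).
\end{aligned}$$

The matrix $(G_0+\frac\lambda kI)^{-1}$ is dominated both by $kR$ and by $(G[Q_0]+\frac\lambda kI)^{-1}$. Splitting $I=G[I-Q_0]+G[Q_0]$ gives

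$$\mathbb E\operatorname{tr}\big(G_0+\tfrac\lambda kI\big)^{-1}\le2m+m.$$

Letting $\lambda\to0$, we see that $G_0$ is almost surely invertible and that $\mathbb E\operatorname{tr}W\le18m$.

Next, $\mathbb EG_0\preceq2I$, so operator convexity of the inverse gives $\mathbb E(I+G_0)^{-1}\succeq I/3$. These random matrices lie between $0$ and $I$. By the matrix Chernoff bound [15, Theorem 5.1.1], the average of $c\ell$ copies dominates $I/6$ with probability at least $1-me^{-c\ell/24}$. Hence, w.h.p., $W\succeq I$ and $\operatorname{tr}W=O(m)$.

Fix such a $W$, and define

$$\Sigma_W=\sum_aY_aWY_a^T\succeq\Sigma_B,\qquad\eta=\frac{\operatorname{tr}\Sigma_W}k=\frac{\operatorname{tr}W}k,\qquad J=(\Sigma_W+\eta I)^{-1/2}.$$

The matrices $\widetilde Y_a=W^{1/2}Y_a^TJ$ satisfy

$$\sum_a\widetilde Y_a^T\widetilde Y_a=J\Sigma_WJ\preceq I,\qquad\Big\|\sum_a\widetilde Y_a\widetilde Y_a^T\Big\|\le\operatorname{tr}(J\Sigma_WJ)\le k.$$

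Lemma 4.2 with $\theta=k$ and $N=ck\ell^2$, followed by Markov's inequality, gives $\|J(\frac12\widehat\Sigma_B-\Sigma_W)J\|\le\frac12$ w.h.p. This implies $\Sigma_W\preceq\widehat\Sigma_B+\eta I$.

Since $\mathbb E\widehat\Sigma_B=2\Sigma_W$, the trace bound also follows from Markov's inequality. Each $(\widehat\Sigma_B)_{aa}$ is a nonnegative combination of independent $\chi^2_N$ variables. It is therefore below half of its mean with probability at most $e^{-N/16}$ [17, Lemma 1]. A union bound gives the diagonal inequalities.

For a general family, an orthogonal change of the coefficients separates the kernel of $y\mapsto B(y)$. On this kernel $G_0$ and $G_0^+$ vanish. On its complement, an invertible change of basis makes the family orthonormal, and almost surely leaves $\Theta$, $Q_0$ and $Y(g)WY(g)^T$ unchanged. □

The $(k+1)$-st eigenvalue of $\widehat\Sigma$ is at most $\operatorname{tr}\widehat\Sigma/k$. So the projector in Procedure Gram satisfies, w.h.p.,

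$$\|Q^\perp\Sigma_BQ^\perp\|=O(m/k),\qquad\|Q^\perp\Sigma_DQ^\perp\|=O(m/k).\tag{8}$$

Let $\|E\|_{B,D}$ be the least $\eta$ such that $|y^TEy'|\le\eta\|B(y)\|_F\|D(y')\|_F$ for all $y,y'$. Once the random choices are fixed, each error matrix below is obtained by evaluating a bilinear form at the pairs $(B_i,D_j)$. Then $\|E\|_{B,D}$ is the norm of that form on the two spans. To bound it, we may replace $B$ and $D$ by orthonormal bases of their spans and use the spectral norm.

**Lemma 4.4** (Gram estimate, cf. [9, 11]). *W.h.p.,* Gram$(B,D)$ *differs from $[B_i\bullet D_j]$ by $O(\sqrt m/k)$ in the norm $\|\cdot\|_{B,D}$.*

*Proof.* The first term of (6) is exact. Let $Y'_a$ be defined from $D$ as $Y_a$ is from $B$. By (8), Lemma 4.2 applies to $Q^\perp Y_a$ and $Q^\perp Y'_a$ with $\theta=O(m/k)$. Divide its bound by $N=k\ell^2$, and use $k\ge\sqrt m$ and Markov's inequality. □

We now turn to the reduced multiplier. An individual entry of $\widehat\Phi$ can have an error of order $k^{-1/2}$. The next lemma shows that the effect on the Schur complement nevertheless decays like $1/k$.

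**Lemma 4.5** (Reduced multiplier). *W.h.p., all entries of all $\phi_s$ and $\psi_s$ are $O(\sqrt\ell)$, and the matrix $E_{ij}=B_i\bullet((\widehat\Phi-UV^T)\circ D_j)$ satisfies*

$$\|E\|_{B,D}=O(\ell\sqrt m/k).$$

*Proof.* Each $\xi_s$ is either a projected Gaussian vector or uniform on a sphere of radius $\sqrt k$ in dimension $k$. In both cases, $\Pr(|u^T\xi_s|>t)\le2e^{-t^2/2}$ for $\|u\|\le1$. A union bound gives the first claim.

The first $k$ vectors satisfy $\frac1k\sum_{s\le k}\xi_s\xi_s^T=\Pi$ exactly. With $\bar u_a=(I-\Pi)u_a$ and $\bar v_b=(I-\Pi)v_b$, we thus have

$$(\widehat\Phi-UV^T)_{ab}=\frac1k\sum_{s=k+1}^{2k}\bar u_a^T(g_sg_s^T-I)\bar v_b.$$

Take $B$ and $D$ orthonormal, and define the vectors $x_{ab}=((B_i)_{ab})_i$ and $x'_{ab}=((D_j)_{ab})_j$. They satisfy

$$\sum_{a,b}x_{ab}x_{ab}^T=I,\qquad\sum_b\|x_{ab}\|^2=(\Sigma_B)_{aa}\le\widehat\Sigma_{aa},\tag{9}$$

by Lemma 4.3, and likewise for $x'_{ab}$. The error is

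$$E=\frac1k\sum_{s=k+1}^{2k}\sum_{\mu,\nu}(g_{s\mu}g_{s\nu}-\delta_{\mu\nu})K_{\mu\nu},\qquad K_{\mu\nu}=\sum_{a,b}\bar u_{a\mu}\bar v_{b\nu}\,x_{ab}x_{ab}'^T.$$

We check the hypotheses of Lemma 4.1. For a unit vector $y$, the numbers $y^Tx_{ab}$ have sum of squares 1. Hence

$$\begin{aligned}
\sum_{\mu,\nu}\|K_{\mu\nu}^Ty\|^2&=\Big\|\sum_{a,b}(y^Tx_{ab})\,\bar u_a\otimes\bar v_b\otimes x'_{ab}\Big\|^2\\
&\le\Big\|\sum_{a,b}\bar u_a\bar u_a^T\otimes\bar v_b\bar v_b^T\otimes x'_{ab}x_{ab}'^T\Big\|\\
&\le\Big\|\sum_a\widehat\Sigma_{aa}\,\bar u_a\bar u_a^T\Big\|\le\frac{\operatorname{tr}\widehat\Sigma}k=O(m/k).
\end{aligned}$$

The second inequality uses $\bar v_b\bar v_b^T\otimes x'_{ab}x_{ab}'^T\preceq\|x'_{ab}\|^2I$ and (9). The third uses the choice of $\Pi$. Exchanging $x$ and $x'$ gives the same bound for $\sum\|K_{\mu\nu}y\|^2$. Furthermore,

$$[K_{\mu\nu}]_{\mu,\nu}=\sum_{a,b}(\bar u_a\otimes x_{ab})(\bar v_b\otimes x'_{ab})^T.$$

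This matrix has norm at most 1, because $\sum_{a,b}\bar u_a\bar u_a^T\otimes x_{ab}x_{ab}^T\preceq I$, and similarly for the second factor. Exchanging $\bar u_a$ and $\bar v_b$ treats $[K_{\nu\mu}]_{\mu,\nu}$.

Lemma 4.1 with $N=k$, $\theta=O(m/k)$ and $\rho=1$ gives $\mathbb E\|E\|=O(\ell\sqrt m/k)$. Markov's inequality completes the proof. □

**Theorem 4.1** (General multipliers). *For any input allowed in Step 1 and any $\sqrt m\le k\le n$, Algorithm* Schur:Probed *uses $O(k\ell^2)$ probes. W.h.p., its output differs from $[B_i\bullet((UV^T)\circ D_j)]$ by $O(\ell\sqrt m/k)$ in the norm $\|\cdot\|_{B,D}$.*

*Proof.* By Lemma 4.5, it suffices to compare the output with

$$\begin{aligned}
B_i\bullet(\widehat\Phi\circ D_j)={}&\big(\widehat\Phi\circ(QB_i)\big)\bullet D_j+(Q^\perp B_i)\bullet\big(\widehat\Phi\circ(QD_j)\big)\\
&+\frac1k\sum_{s=1}^{2k}\big(\operatorname{Diag}(\phi_s)Q^\perp B_i\big)\bullet\big(Q^\perp D_j\operatorname{Diag}(\psi_s)\big).
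\end{aligned}$$

The entries of $\widehat\Phi$ are $O(\ell)$, so $\|\widehat\Phi\circ(QB(y))\|_F=O(\ell)\|B(y)\|_F$, and likewise for $D$. By Lemma 4.4, $\widehat M_1$ and $\widehat M_2$ estimate the first two terms with error $O(\ell\sqrt m/k)$.

The matrix $\widehat M_3$ samples the third term with $N=2k\ell^2$ independent vectors. The sample $(s,t)$ uses the sequences $(\operatorname{Diag}(\phi_s)Q^\perp Y_a)_a$ and $((\psi_s)_aQ^\perp Y'_a)_a$. After division by a factor $O(\sqrt\ell)$, each satisfies the hypotheses of Lemma 4.2 with $\theta=O(m/k)$, by (8). The expected error is therefore

$$\frac{O(\ell)}{k\ell^2}\cdot O\big(\ell(\ell\sqrt m+m/k+1)\big)=O(\ell\sqrt m/k).$$

Markov's inequality and a union bound over a fixed number of events finish the proof. □

**Theorem 4.2** (Upper bounds). *Let $X,Z\succ0$ and $0<\epsilon<1$. With probability at least $0.99$, an $\epsilon$-approximation of the Schur complement can be computed from $p$ probes, where*

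$$p=O\big(\min(n,\ \ell^2\sqrt m/\epsilon)\big)\quad\text{for HKM},\qquad p=O\big(\min(n,\ \ell^4\sqrt{\kappa m}/\epsilon)\big)\quad\text{for AHO}.$$

*The computation takes $O((mn^2+m^2n)p+n^3\ell^3)$ operations. The AHO bound also holds for every known nonsingular scaling $P$ in (2).*

*Proof.* For HKM, apply Lemma 4.4 with $B_i=D_i=Z^{-1/2}A_iX^{1/2}$ and $k$ a large constant multiple of $\sqrt m/\epsilon$. The Gram matrix of this family is $M^{\rm H}$.

For AHO, take the families (3). Run Schur:Probed with the vectors of Lemma 2.3 divided by $\sqrt{3\ell}$, and multiply the output by $3\ell$. By (4), (5) and Theorem 4.1, the error is $O(\ell^2\sqrt{\kappa m}/k)$ in the norm $\|\cdot\|_{\rm H}$. Take $k$ to be a large constant multiple of $\ell^2\sqrt{\kappa m}/\epsilon$.

If either choice would use more than $n$ probes, probe all coordinate vectors and compute the matrix exactly. The cost follows from (7).

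Finally, (1)–(2) is the AHO system for $PXP^T$, $P^{-T}ZP^{-1}$ and $P^{-T}A_iP^{-1}$. This transformation preserves $M^{\rm H}$ and $\kappa$. □

The reduced directions of Park [5, Lemma 2.1] satisfy (1) exactly and move the error into a term $\Delta X_\epsilon$ in (2). We can recover this form without block structure. The refinement steps below read all the data, as the right-hand side in [5] does.

**Corollary 4.1** (Constraint-reduced directions). *Let $\|Z^{1/2}XZ^{1/2}-\tau I\|\le\tau/4$, and let $\Delta y^*$ belong to the exact HKM or AHO direction. Form one Gram estimate from $O(\ell^2\sqrt m)$ probes. Then $j\ge1$ refinement steps, each costing $O(mn^2+n^3)$, give w.h.p. a direction that satisfies (1), and satisfies (2) with $\Delta X+\Delta X_\epsilon$ in place of $\Delta X$, where*

$$\|Z^{1/2}\Delta X_\epsilon Z^{1/2}\|_F=O\big(2^{-j}\sqrt{n\tau}\big)\,\|\Delta y^*\|_{\rm H}.$$

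*Proof.* Let $\widehat M$ be a $\frac19$-approximation of $M^{\rm H}$ of the form (6), with $B_i=D_i=Z^{-1/2}A_iX^{1/2}$ and $\Gamma=[g_1,\dots,g_N]$. If the required $k$ exceeds $n$, we take $k=n$, so that $Q=I$.

For either direction, Lemma 2.2 gives $\|M-M^{\rm H}\|_{\rm H}\le\frac13$. Starting from zero, the iteration $\Delta y\leftarrow\Delta y+\widehat M^{-1}(f-M\Delta y)$ therefore contracts the error in $\|\cdot\|_{\rm H}$ by $\frac98(\frac19+\frac13)=\frac12$.

After $j$ steps, let $q=f-M\Delta y$. Compute $\Delta Z$ from (1) and $\Delta\breve X$ from (2), so that $A_i\bullet\Delta\breve X=r_{pi}-q_i$. Set

$$w=\widehat M^{-1}q,\qquad K=QB(w)+\tfrac1NQ^\perp B(w)\Gamma\Gamma^T,\qquad\Delta X_\epsilon=-\operatorname{symm}(Z^{-1/2}KX^{1/2}).$$

Then $A_i\bullet\Delta X_\epsilon=-B_i\bullet K=-q_i$, so $\Delta X=\Delta\breve X-\Delta X_\epsilon$ satisfies (1). W.h.p. $\|\Gamma\|^2/N=O(n)$, and then

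$$\|K\|_F^2=O(n)\,q^T\widehat M^{-1}q=O(n4^{-j})\|\Delta y^*\|_{\rm H}^2.$$

The bound follows from $\|X^{1/2}Z^{1/2}\|\le\sqrt{2\tau}$. □

## 5 Lower Bounds

In this section, we show that Theorem 4.2 has the right dependence on $m$, $\epsilon$ and $\kappa$. Lemma 5.1 gives two blocks that have equal HKM weights and very different AHO weights. Lemma 5.2 shows that the unprobed part of a random Gram matrix cannot be predicted. Theorem 5.1 combines the two blocks so that their excess weights cancel on average, while the unpredictable part is amplified.

**Lemma 5.1** (Amplifying blocks). *Let $\kappa\ge1$ and $\alpha_\kappa=(\kappa-1)/(8\sqrt{\kappa+1})$, so that $1+\alpha_\kappa\ge\sqrt\kappa/8$. Let $\Phi_0$ be the multiplier (3) of $Z_0=\operatorname{Diag}(1,3)$. There is $\bar X_0\in\mathcal S^2$ with eigenvalues $\kappa$ and $1$ such that, for each $\alpha\in[0,\alpha_\kappa]$, some $B_\pm\in\mathcal S^2$ and $h>0$ satisfy*

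$$B_\pm\bullet(\bar X_0B_\pm)=h,\qquad B_\pm\bullet\big(\Phi_0\circ(\bar X_0B_\pm)\big)=h(1\pm\alpha).$$

*Proof.* Let $v=(1,1)^T/\sqrt2$ and $w=(1,-1)^T/\sqrt2$, and set

$$\bar X_0=\kappa vv^T+ww^T,\qquad B_\pm=ww^T\pm\gamma(vw^T+wv^T).$$

Then $D_\pm=\bar X_0B_\pm=ww^T\pm\gamma(\kappa vw^T+wv^T)$, and $h=1+\gamma^2(\kappa+1)$.

The diagonal entries of $\Phi_0$ are 1, while $(\Phi_0)_{12}=\frac32$ and $(\Phi_0)_{21}=\frac12$. Also, $(B_\pm)_{12}=-\frac12$ and $(D_\pm)_{12}-(D_\pm)_{21}=\mp\gamma(\kappa-1)$. So the second product equals $h\pm\gamma(\kappa-1)/4$. As $\gamma$ runs from $0$ to $(\kappa+1)^{-1/2}$, the ratio $\gamma(\kappa-1)/(4h)$ runs from $0$ to $\alpha_\kappa$. □

**Lemma 5.2** (Unpredictable products). *There is an absolute constant $c_0>0$ with the following property. If $\Gamma$ is a $\nu\times m$ standard Gaussian matrix, and $y\ne0$ and $f$ are fixed, then*

$$\Pr\big(\|\Gamma^T\Gamma y-f\|\le2c_0\sqrt{m\nu}\,\|y\|\big)\le0.05.$$

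*Proof.* By rotation and scaling, let $y=e_1$. The coordinates of $\Gamma^T\Gamma e_1$ have variances $2\nu,\nu,\dots,\nu$. Hence $F=\|\Gamma^T\Gamma e_1-f\|^2$ has mean at least $m\nu$. For a nonnegative polynomial $F$ of degree 4 in Gaussian variables, the inequality of Carbery and Wright [18, Theorem 8] gives $\Pr(F\le t\,\mathbb EF)=O(t^{1/4})$ with an absolute constant. □

**Theorem 5.1** (Lower bounds). *There is an absolute constant $\epsilon_0>0$ such that the following holds for $m\ge1$, $n\ge12\sqrt m$, $\kappa\ge1$ and $0<\epsilon\le\epsilon_0$. Let $M$ stand for $M^{\rm H}$ or for $M^{\rm A}$. Consider the inputs with this value of $\kappa$ for which $Z$ has condition number 3 and*

$$\|M^{\rm A}-M^{\rm H}\|_{\rm H}\le\tfrac12.\tag{10}$$

*Suppose that a randomized algorithm uses at most $p$ probes and, on each such input, returns with probability at least $2/3$ a vector $y$ with*

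$$\|y-M^{-1}e_1\|_{\rm H}\le\epsilon\|M^{-1}e_1\|_{\rm H}.\tag{11}$$

*Then*

$$p=\Omega\big(\min(n,\ \sqrt m/\epsilon)\big)\quad\text{for HKM},\qquad p=\Omega\big(\min(n,\ \sqrt{\kappa m}/\epsilon)\big)\quad\text{for AHO}.$$

*The same bounds hold for algorithms that return an $\epsilon$-approximation of $M$.*

*Proof.* Let $r$ be an integer with $2\sqrt m\le r\le n/4$, and let $\alpha\in[0,\alpha_\kappa]$. Both will be chosen below. Set $\nu=r(r+1)/2\ge m$.

Let $S^0_1,\dots,S^0_m\in\mathcal S^r$ be fixed and orthonormal. Let $\sqrt\nu S_1,\dots,\sqrt\nu S_m$ be independent standard Gaussian elements of $\mathcal S^r$, and set $G=[S_i\bullet S_j]$. With the blocks of Lemma 5.1, define

$$\begin{aligned}
Z&=\operatorname{Diag}(Z_0\otimes I_r,\ Z_0\otimes I_r,\ I),\\
\bar X&=\operatorname{Diag}(\bar X_0\otimes I_r,\ \bar X_0\otimes I_r,\ I),\\
B_i&=\operatorname{Diag}(B_+\otimes S_i,\ B_-\otimes S_i^0,\ 0).
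\end{aligned}$$

Let $X=Z^{-1/2}\bar XZ^{-1/2}$ and $A_i=Z^{1/2}B_iZ^{1/2}$. The $A_i$ are linearly independent, and (4) gives

$$M^{\rm H}=h(G+I),\qquad M^{\rm A}=M^{\rm H}+h\alpha(G-I).\tag{12}$$

The singular values of a $\nu\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$ [19, Theorem II.13]. So, for an absolute constant $C_0$, the event

$$\mathcal E=\{\|G-I\|\le C_0\sqrt m/r\}$$

has probability at least $0.95$. Put $C_1=3(2+C_0)$ and $c_1=c_0/(2C_1)$. Let $\bar\alpha=0$ for HKM and $\bar\alpha=\alpha_\kappa$ for AHO, and choose

$$r=\Big\lfloor\min\Big(\frac n4,\ \frac{c_1(1+\bar\alpha)\sqrt m}\epsilon\Big)\Big\rfloor,\qquad\alpha=\max\Big(0,\ \frac{r\epsilon}{c_1\sqrt m}-1\Big)\le\bar\alpha.$$

For small $\epsilon_0$, we have $r\ge\lfloor3\sqrt m\rfloor\ge2\sqrt m$. On $\mathcal E$, we also have $\alpha\|G-I\|\le C_0\epsilon/c_1\le\frac12$, so (10) holds. In the HKM case $\alpha=0$. Hence, in both cases,

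$$M=h(1+\alpha)G+h(1-\alpha)I.$$

Suppose that $\mathcal E$ and (11) hold. Then $y\ne0$, $\|M^{-1}e_1\|_{\rm H}\le2\|y\|_{\rm H}$ and $\|M\|_{\rm H}\le\frac32$. Therefore,

$$\|My-e_1\|\le3\epsilon\,\|M^{\rm H}\|\,\|y\|\le C_1h\epsilon\|y\|.\tag{13}$$

Thus, on the random input, $y\neq0$ and (13) hold with probability at least $0.95\cdot\frac23$.

Now assume $p\le r/4$, and fix the internal randomness of the algorithm. We use the conditioning argument that is standard for adaptive products with Gaussian matrices; see Simchowitz et al. [20]. The answer to a probe is determined by the products $S_iv_1$ and $S_iv_2$, for two vectors $v_1,v_2\in\mathbb R^r$ common to all $i$. We reveal these products.

Let $\mathcal V$ be the span of all such vectors so far. Knowing $S_i$ on $\mathcal V$ is the same as knowing its component orthogonal to the symmetric matrices supported on $\mathcal V^\perp$. By induction on the probes, the compressions of the $\sqrt\nu S_i$ to $\mathcal V^\perp$ are conditionally independent and standard Gaussian.

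At the end, $\dim\mathcal V^\perp\ge r/2$. So, conditionally on everything revealed,

$$G=G_{\rm seen}+\Gamma^T\Gamma/\nu,$$

where $G_{\rm seen}$ and the output $y$ are fixed, and $\Gamma$ is a $\nu'\times m$ standard Gaussian matrix with $\nu'\ge\nu/4$. If $y\ne0$, Lemma 5.2 and $\nu\le r^2$ give, with conditional probability at least $0.95$,

$$\|My-e_1\|>h(1+\alpha)\frac{c_0\sqrt m}r\|y\|\ge\frac{c_0}{c_1}h\epsilon\|y\|=2C_1h\epsilon\|y\|.$$

So $y\ne0$ and (13) hold together with probability at most $0.05$, a contradiction. Hence $p>r/4$, and $1+\alpha_\kappa\ge\sqrt\kappa/8$ gives the stated bounds.

Finally, let $\widehat M$ be an $\epsilon$-approximation with $\epsilon\le\frac14$. By (10), $\|\widehat M-M^{\rm H}\|_{\rm H}\le\frac34$. Then $y=\widehat M^{-1}e_1$ satisfies (11) with $4\epsilon$ in place of $\epsilon$. Dividing $\epsilon_0$ by 4 proves the last claim. □

By (10), the factor $\sqrt\kappa$ is not an effect of our normalization or of a nearly singular AHO system. On the hard inputs, the two Schur complements are comparable and $Z$ is well conditioned.

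## 6 Conclusions

We replaced the active blocks of constraint reduction by a probed subspace and determined the worst-case number of probes. For $n\ge12\sqrt m$ and small $\epsilon$, and up to powers of $\log n$, it is $\min(n,\sqrt m/\epsilon)$ for HKM and $\min(n,\sqrt{\kappa m}/\epsilon)$ for AHO. In this model and to this precision, the extra cost of AHO depends only on the spread of the eigenvalues of $XZ$. The conditioning of its Lyapunov equations plays no role.

We have not determined whether the logarithmic factors are necessary. We also rebuild the active subspace at every iterate. It would be useful to know how many new probes per iteration are needed when earlier probes are kept along a predictor-corrector sequence such as that of [5].
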